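\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Cube-Root Memory Law for Stable Sparse Matrix Multiplication in the Low-bandwidth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the supported low-bandwidth model, $n$ machines exchange one word each per round in order to compute prescribed entries of a product of two $n\times n$ matrices. The nonzero inputs and the prescribed outputs form public patterns with at most $d$ positions per row and column. Gupta, Suomela, and Vahidi recently solved this problem in $O(d^{3/2})$ rounds. Their machines start with $O(d)$ values but store up to order $d^{3/2}$.

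We show that this extra memory is necessary for numerically stable algorithms. For $n\ge d^{3/2}$ and $d\le M\le d^{3/2}$, the optimal number of rounds with $O(M)$ stored values per machine is $d^2/M^{1/3}$, up to a factor $O(\log^{1/3}d)$. With linear memory the exponent is therefore $5/3$. The lower bound covers algorithms that follow a fixed schedule, apply $+,-,\times$ to real words, and meet the normwise rounding-error bound of the classical algorithm up to a constant. It permits cancellation and unlimited local arithmetic. The upper bound works over every semiring.

In the same algebraic model, again for $n\ge d^{3/2}$, going below $3/2$ costs precision however large the memory is. An algorithm with $d^{3/2-\varepsilon}$ rounds, $0<\varepsilon\le1/2$, must amplify errors by $\tOmega(d^{\varepsilon/2})$. This holds if only products are rounded, and also if arithmetic is exact and only messages are noisy.
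\end{abstract}

\section{Introduction}

There are two standard ways to save communication in parallel matrix multiplication. One can replicate data, which costs memory, or one can use cancellation as Strassen's algorithm does, which costs precision. In this work we study both costs for sparse matrices:
\begin{quote}
How many rounds does a sparse product need if the machines have little memory and the result has to be accurate?
\end{quote}

We use the setting of \cite{GHKSS,GKSSV,GSV}:
\begin{itemize}
\item The matrices $A$ and $B$ are $n\times n$, and their entries are spread evenly over $n$ machines.
\item Three public masks say where $A$ and $B$ may be nonzero and which entries of $X=AB$ are wanted. No row or column of a mask has more than $d$ positions.
\item A round lets every machine send one word and receive one word.
\end{itemize}
Gupta, Suomela, and Vahidi~\cite{GSV} gave an $O(d^{3/2})$-round semiring algorithm, argued that it is practical, and asked whether the exponent can be lowered. Together with \cite{CDKL}, their result gives $O(T^*)$ rounds, where
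\[
T^*=\min\{d^{3/2},\,dn^{1/3}\}.
\]
Their model does not charge for memory, and each of their helper machines stores $d^{3/2}$ partial sums. This is $\sqrt d$ times its share of the input. The known bound for dense blocks leaves room to remove the overhead: with $M$ words per machine it gives $\Omega(d^2/\sqrt M)$ rounds~\cite{HK,ITT}, which is just $\Omega(d^{3/2})$ for $M=O(d)$.

We show that for masked sparse products the square root becomes a \textbf{cube root}. For $d\le M\le T^*$, the round complexity of stable algorithms is
\[
\Phi(M)=\min\Bigl\{\frac{d^2}{M^{1/3}},\ d^{3/2}\sqrt{\frac nM}\Bigr\},
\]
up to a factor $O(\log^{1/3}d)$. With linear memory and $n\ge d^{4/3}$, this is \textbf{\boldmath $d^{5/3}$ rounds}. For $n\ge d^{3/2}$, reaching $O(d^{3/2})$ rounds takes $\Omega(d^{3/2}/\log d)$ words, so the memory use of \cite{GSV} is essentially optimal.

The lower bounds concern \emph{algebraic} algorithms, which follow a fixed schedule and apply $+,-,\times$ to real words. We need any one of three conditions, defined in Section~\ref{sec:model}:
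\begin{itemize}
\item The algorithm is \emph{subtraction-free}. Every semiring algorithm is.
\item It is \emph{$\rho$-stable}: when products are rounded, its worst-case normwise error is at most $\rho$ times that of the classical algorithm. By ``stable'' we mean $\rho=O(1)$.
\item It has \emph{noise gain} $\kappa$: on Gaussian inputs, independent relative errors in the messages are amplified by a factor of at most $\kappa$. Here we lose a further factor $\log^2d$.
\end{itemize}
The last two conditions allow cancellation, and our bounds degrade gradually with $\rho$ and $\kappa$. With unlimited memory, an algorithm with $T\ge d$ rounds satisfies, in the worst case,
\[
\rho^2\,T=\tOmega(T^*)\qquad\text{and}\qquad(1+\kappa^2)\,T=\tOmega(T^*),
\]
where $\tOmega$ hides powers of $\log d$. So \textbf{cancellation can lower the exponent $3/2$ only by amplifying errors polynomially}.

Some accuracy condition is necessary, because fast dense multiplication beats $T^*$ when $d=n$~\cite{CKKLPS}. Our results are not lower bounds for arbitrary protocols with $O(\log n)$-bit messages, which can afford $O(\log d)$ extra bits of precision.

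\paragraph{Open questions.}
We do not know whether the dependence on $\rho$ and $\kappa$ is tight, or whether the logarithmic factors are needed. It would also be interesting to extend the memory bound to algorithms that divide or that branch on the data.

\paragraph{Comparison with prior work.}
Table~\ref{tab} lists the bounds. For sparse products, Ballard et al.~\cite{BBD} analysed random inputs without an output mask, for schedules that ignore the sparsity pattern. Dinh et al.~\cite{DGKDZ} recently gave instance-specific bounds from entropy inequalities. Both works exclude cancellation. Rank arguments such as \cite{SDH} allow it, but they bound the schedules of one given bilinear algorithm.

On the numerical side, Miller~\cite{Miller} showed that componentwise stability forces cubically many multiplications. Bini and Lotti~\cite{BL} and Dai and Lim~\cite{DL} relate normwise error to the sizes of the terms of a decomposition, and \cite{Prec} trades the number of products against their precision. The cost in these works is arithmetic, which is free in our model.

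\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Memory per machine & $O(d)$ & $O(M)$, $d\le M\le d^{3/2}$ & unlimited\\
\midrule
Brute force & $O(d^2)$ & $O(d^2)$ & $O(d^2)$\\
Gupta et al.~\cite{GSV} & -- & -- & $O(d^{3/2})$\\
\textbf{This work}, any semiring & $O(d^{5/3})$ & $O(d^2/M^{1/3})$ & as in \cite{GSV}\\
\midrule
Dense blocks, classical algorithms~\cite{ITT} & $\Omega(d^{3/2})$ & $\Omega(d^2/\sqrt M+d^{4/3})$ & $\Omega(d^{4/3})$\\
\textbf{This work}, $\rho=O(1)$ or $\kappa=O(1)$ & $\tOmega(d^{5/3})$ & $\tOmega(d^2/M^{1/3})$ & $\tOmega(d^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case numbers of rounds with support, for $n\ge d^{3/2}$. Our lower bounds are for algebraic algorithms.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Model and Definitions}\label{sec:model}

\subparagraph{Instances.}
An instance is a tripartite graph with parts $I,J,K$ of size $n$. Its edge sets $E_1\subseteq I\times J$, $E_2\subseteq J\times K$, and $E_3\subseteq I\times K$ are the masks of $A$, $B$, and $X$, and each has maximum degree at most $d$. For $c=ik\in E_3$, let $J(c)$ be the set of common neighbours of $i$ and $k$. The task is to compute $X_c=\sum_{j\in J(c)}A_{ij}B_{jk}$ for all $c\in E_3$. We write
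\[
t_c=|J(c)|,\qquad t=\max_c t_c,\qquad F=\sum_c t_c .
\]
Thus $F$ is the number of triangles. Each input entry starts at one machine and each output entry ends at one machine, with $O(d)$ entries per machine. The lower bounds hold for every such placement.

\subparagraph{Algebraic algorithms.}
A $T$-round algorithm has local steps $0,\dots,T$, with one round between consecutive steps. A machine carries at most $M$ real \emph{registers} from one step to the next. In a step it runs a straight-line program with $+,-,\times$ and real constants. The program reads the registers and the word just received, and produces the new registers and a word to send to another machine. Step $0$ reads the machine's inputs, and step $T$ produces its outputs, which must be correct for all real inputs.

The programs and the communication schedule may depend arbitrarily on the instance, but not on the values. Neither they nor the scratch space within a step count as memory. We assume that $T\ge d$, and that $M$ and $T$ are both at least the number of inputs, and the number of outputs, of any machine. For $T$ this takes at most $O(d)$ idle rounds. The \emph{width} of the algorithm is $W=\min\{M,T+1\}$.

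\subparagraph{Subtraction-free algorithms.}
These use only $+$, $\times$, and nonnegative constants. An algorithm that uses semiring operations and is correct over all semirings is of this kind, as we see by running it over $\R_{\ge0}$.

\subparagraph{Stability.}
If one intermediate value $w$ is multiplied by $1+\delta$, the computed output $c$ changes. Let $D_{w,c}(A,B)$ be its derivative at $\delta=0$. For $\rho\ge1$, the algorithm is \emph{$\rho$-stable} if
\[
\sum_\mu|D_{\mu,c}(A,B)|\le\rho\,t\,\|A\|_{\max}\|B\|_{\max}\qquad\text{for all }A,B,c,
\]
where $\mu$ ranges over the results of multiplications of two nonconstant polynomials. The left side is the first-order worst-case error per unit of roundoff in the standard model~\cite{Higham}, with only these products rounded. Rounding further operations can only increase that error.

\subparagraph{Noise gain.}
Let the input entries be independent $N(0,\sigma^2)$ variables, so that $\Ex\sum_cX_c^2=\sigma^4F$. The \emph{noise gain} $\kappa$ is given by
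\[
\kappa^2=\sup_{\sigma>0}\ \frac1{\sigma^4F}\sum_{\text{messages }w}\ \sum_c\Ex\,D_{w,c}^2 .
\]
Suppose that arithmetic is exact, but every transmission suffers an independent, centred relative error with standard deviation $u$. To first order, the relative root-mean-square error of the output is then at most $\kappa u$ at every input scale.

\subsection{Toolbox}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, and $\one_e$ for a standard basis vector. The \emph{nuclear norm} $\|R\|_*$ of a matrix is the sum of its singular values. It is dual to the operator norm, and $\|QR\|_*\le\|Q\|_{\mathrm{op}}\|R\|_*$.

\begin{observation}\label{obs:lin}
Let $R$ and $N$ be real matrices and $r\ge1$ an integer.
\begin{enumerate}
\item[(i)] If $\rank R\le r$, then $\|R\|_*\le\sqrt r\,\|R\|$.
\item[(ii)] Removing the $r$ largest singular values of $R$ leaves a matrix of norm at most $\|R\|_*/\sqrt r$.
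\item[(iii)] If $R+N$ is the identity of order $q$, then $q\le\rank R+\|N\|_*$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (i) is Cauchy--Schwarz. In (ii), each remaining singular value is at most $\|R\|_*/r$, and their sum is at most $\|R\|_*$. In (iii), $N$ is the identity on $\ker R$.
\end{proof}

We use two classical inequalities. Khintchine's inequality gives $\Ex|\langle x,\epsilon\rangle|\ge\|x\|/\sqrt3$ for a uniformly random sign vector $\epsilon$. The Loomis--Whitney inequality gives $\sum_{i,j,k}|x_{ij}y_{jk}z_{ik}|\le\|x\|\|y\|\|z\|$.

A \emph{tensor} is an array $Z\in\R^{E_1\times E_2\times E_3}$. For $h\in\{1,2,3\}$, its \emph{flattening} $Z^{(h)}$ is the same array viewed as a matrix with rows indexed by $E_h$. We call $Z$ an \emph{$r$-tensor} if all three flattenings have rank at most $r$. The \emph{slice} $Z_c$ is the matrix $Z(\cdot,\cdot,c)$. The tensor $\Delta$ has entry $1$ at the triples of edges that form a triangle, and $0$ elsewhere.

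\begin{lemma}[Routing; see \cite{GSV}]\label{lem:route}
A public list of messages in which every machine sends at most $q$ and receives at most $q$ can be delivered in $q$ rounds.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, the sender--receiver multigraph splits into $q$ matchings.
\end{proof}

Finally, $\Phi$ is decreasing and $\Phi(T^*)=T^*\ge d^{4/3}$.

\section{Lower Bounds with Support}

All our lower bounds follow from one theorem.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, $n\ge d$, and $d\le m\le d^2$. There is an instance on which every algebraic algorithm with $T\ge d$ rounds and width $W$ satisfies the following.
\begin{enumerate}
\item[(a)] If it is $\rho$-stable and $\rho^2W\le m$, then $\rho^2T=\Omega(\Phi(m)/\log^{1/3}d)$. The same holds with $\rho=1$ for subtraction-free algorithms.
\item[(b)] If it has noise gain $\kappa$ and $W\le m$, then $(1+\kappa^2)T=\Omega(\Phi(m)/\log^{7/3}d)$.
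\end{enumerate}
\end{theorem}

\begin{corollary}[Memory]\label{cor:memory}
Let $d\le M\le T^*$. In the worst case, an algebraic algorithm with $O(M)$ registers needs $\Omega(\Phi(M)/\log^{1/3}d)$ rounds if it is subtraction-free or $O(1)$-stable, and $\Omega(\Phi(M)/\log^{7/3}d)$ rounds if its noise gain is $O(1)$.
\end{corollary}
\begin{proof}
Take $m$ to be a sufficiently large constant multiple of $M$.
\end{proof}

\begin{corollary}[Precision]
For large $d$ and all $n\ge d$, there is an instance on which every algebraic algorithm with $T\ge d$ rounds and any amount of memory satisfies $\rho^2T=\Omega(T^*/\log^{1/3}d)$ if it is $\rho$-stable, and $(1+\kappa^2)T=\Omega(T^*/\log^{7/3}d)$ if its noise gain is $\kappa$.
\end{corollary}
\begin{proof}
Take $m=T^*$. If the condition on the width fails, the claim follows from $W\le T+1$.
\end{proof}

\subsection{Overview}

\paragraph{Step 1.~Choose the instance.}
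We take disjoint copies of a random graph whose density is tuned to the memory. For large $n$ the density is about $m^{-1/3}$. There are then about $nd^2/m^{1/3}$ triangles, yet $m$ edges span only about $m$ of them. Since a word can mix many entries, we need a weighted form of this sparsity.

\paragraph{Step 2.~Cut the algorithm into blocks.}
Following Hong and Kung~\cite{HK}, we cut each machine's time into blocks of $W$ steps. This expresses $\Delta$ as a sum of $O(nT/W)$ tensors whose flattenings have rank $O(W)$. These tensors may be dense and may cancel one another.

\paragraph{Step 3.~Handle rounded products.}
An output $c$ is a bilinear form of rank $t_c$. Stability lets us ignore a block's contribution to $c$ if most of it lies on entries irrelevant to $c$. Each block then serves only $O(\rho^2W)$ outputs, and the sparsity of the instance limits the total rank it can supply to them.

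\paragraph{Step 4.~Handle noisy messages.}
We bound the correlation of a low-rank tensor with $\Delta$ in terms of its size. Registers are exact, so a single block can be arbitrarily large. We regroup the blocks along a binary tree into pieces whose sizes are controlled by the messages.

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Step 1.~Choose the instance.}

Call a graph \emph{$(p,L)$-thin} if the following holds for every nonnegative function $f$ on its vertices. We can delete some edges, charging each to one of its endpoints and at most $L$ to any vertex, so that the remaining edges satisfy
\[
\sum_{uv}f(u)f(v)\le p\Bigl(\sum_vf(v)\Bigr)^2 .
\]
From now on let $p=\max\{d/n,\ m^{-1/3}\log^{2/3}d\}$. For large $d$ we have $d^{-2/3}\le p\le1$.

\begin{lemma}\label{lem:instance}
There is a $(p,L)$-thin instance with $L=O(\log d)$, $F=\Omega(nd^2p)$, and $t|E_3|\le4F$.
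\end{lemma}
\begin{proof}
Let $N=\lfloor d/(2p)\rfloor\le\min\{n,d^{5/3}\}$. Take three parts of size $N$ and join vertices in different parts independently with probability $p$. We have $Np\ge d/3$ and $Np^2\ge d^{1/3}/3$. By Chernoff and union bounds, with probability $1-o(1)$ every vertex has between $Np/2$ and $2Np\le d$ neighbours in each other part, and every pair $(i,k)$ has between $Np^2/2$ and $2Np^2$ common neighbours.

Let $V$ be the vertex set and $L=\lceil4\ln|V|\rceil$. For $S\subseteq V$, a function $f\ge0$, and $\theta\ge0$, let $P(S,f,\theta)$ be the set of unordered pairs of distinct $u,v\in S$ with $f(u)f(v)>\theta$. To specify $S$ and this set, it suffices to list $S$ in decreasing order of $f$ and give one prefix length for each vertex. For $|S|=s$ there are thus at most $|V|^s(s+1)^s\le|V|^{3s}$ possibilities. The number $Y$ of edges in a fixed set $P$ of pairs has $\Ex\exp(Y)\le\exp(2p|P|)$, so $\Pr[Y>2p|P|+Ls]\le|V|^{-4s}$. Hence, with probability $1-o(1)$,
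\begin{equation}\label{eq:threshold}
\text{every }P(S,f,\theta)\text{ contains at most }2p|P(S,f,\theta)|+L|S|\text{ edges.}
\end{equation}
Fix a graph with all these properties.

To check thinness for a given $f$, give each vertex $L$ slots, and allow an edge to be matched to a slot of either endpoint. Insert the edges in decreasing order of their weight $f(u)f(v)$, and maintain a maximum matching by augmenting paths. A matched edge stays matched. At the end, delete the matched edges. By the defect form of Hall's theorem and \eqref{eq:threshold}, at most $2p|P(V,f,\theta)|$ edges of weight above $\theta$ remain. Integrating over $\theta$ bounds the remaining weight by $2p\sum_{\{u,v\}}f(u)f(v)\le p(\sum_vf(v))^2$.

The instance consists of $\lfloor n/N\rfloor\ge n/(2N)$ disjoint copies of this graph, together with isolated vertices. Disjoint unions preserve thinness. The degree bounds give $F\ge nN^2p^3/8=\Omega(nd^2p)$ and $t\le4\min_ct_c$.
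\end{proof}

Fix this instance and put $\Lambda=L+p^{3/2}m^{1/2}$. We have $L/p=O((m\log d)^{1/3})$ and $\sqrt{pm}=\max\{\sqrt{dm/n},(m\log d)^{1/3}\}$. Therefore
\begin{equation}\label{eq:goal}
\frac F{n\Lambda}=\Omega\Bigl(\frac{d^2}{L/p+\sqrt{pm}}\Bigr)=\Omega\Bigl(\frac{\Phi(m)}{\log^{1/3}d}\Bigr).
\end{equation}

\subsubsection{Step 2.~Cut the algorithm into blocks.}

We extract the bilinear part of the computation, as in Strassen~\cite{Strassen}, using reverse derivatives~\cite{BS}. The use of mixed second derivatives to bound real-valued communication goes back to Abelson~\cite{Abelson}.

View the whole algorithm as a circuit of multiplication gates and affine gates. Affine gates also copy and discard values, so every wire has one consumer. Registers and messages are wires between different steps. For a wire $w$, let $\alpha_w$ be its value, and let $\gamma_{w,c}$ be the derivative of output $c$ with respect to an additive perturbation of $w$. Both are polynomials in the inputs, and $D_{w,c}=\alpha_w\gamma_{w,c}$.

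Write $\partial_a$ and $\partial_b$ for derivatives with respect to $A_a$ and $B_b$. Define three tensors by their entries at $(a,b,c)$, all evaluated at $A=B=0$:
\[
Y^1_w=\partial_a\alpha_w\cdot\partial_b\gamma_{w,c},\qquad
Y^2_w=\partial_b\alpha_w\cdot\partial_a\gamma_{w,c},\qquad
Y^3_w=-\partial_a\partial_b\alpha_w\cdot\gamma_{w,c}.
\]
The $h$th flattening of $Y^h_w$ has rank at most one. For a multiplication with factors $\alpha',\alpha''$ and result $\mu$, define, again at $0$,
\[
Z_\mu(a,b,c)=(\partial_a\alpha'\,\partial_b\alpha''+\partial_a\alpha''\,\partial_b\alpha')\,\gamma_{\mu,c}.
\]
For a set $\nu$ of gates, let $Z_\nu$ be the sum of $Z_\mu$ over its multiplications.

\begin{lemma}[Conservation]\label{lem:flow}
For every set $\nu$ of gates and each $h\in\{1,2,3\}$,
\[
Z_\nu=\sum_{w\text{ enters }\nu}Y^h_w-\sum_{w\text{ leaves }\nu}Y^h_w .
\]
If $\nu$ is the whole circuit, then $Z_\nu=\Delta$.
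\end{lemma}
\begin{proof}
Internal wires cancel, so it suffices to check one gate. At an affine gate, $\alpha_{\rm out}=R\alpha_{\rm in}+\text{const}$ and $\gamma_{\rm in}=R^{\mathsf T}\gamma_{\rm out}$, so the two sums agree. At a multiplication, put $\gamma=\gamma_{\mu,c}$. The two incoming wires have derivatives $\alpha''\gamma$ and $\alpha'\gamma$. For $h=1$ and $h=3$ the right side is, respectively,
\begin{gather*}
\partial_a\alpha'\,\partial_b(\alpha''\gamma)+\partial_a\alpha''\,\partial_b(\alpha'\gamma)-\partial_a(\alpha'\alpha'')\,\partial_b\gamma,\\
\bigl(\partial_a\partial_b(\alpha'\alpha'')-\alpha''\partial_a\partial_b\alpha'-\alpha'\partial_a\partial_b\alpha''\bigr)\gamma .
\end{gather*}
Both equal $Z_\mu(a,b,c)$ by the product rule, and $h=2$ is symmetric to $h=1$. For the whole circuit take $h=3$. The inputs contribute zero, and the outputs contribute $\partial_a\partial_bX_c=\Delta(a,b,c)$.
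\end{proof}

Divide each machine's steps into \emph{blocks} of $W$ consecutive steps, the last possibly shorter. There are at most $4nT/W$ blocks. The boundary of a block consists of at most $2W$ messages and at most $2W$ register, input, or output wires. (If $W=T+1$, each machine is one block and no register is on a boundary.) By Lemma~\ref{lem:flow}, \emph{the tensors of the blocks are $4W$-tensors, and their sum is $\Delta$}.

\subsubsection{Step 3.~Handle rounded products.}

\begin{lemma}\label{lem:mass}
If the algorithm is $\rho$-stable, or subtraction-free with $\rho=1$, then for every $c\in E_3$,
\[
\sum_{\text{blocks }\nu}\|(Z_\nu)_c\|_*\le3\rho t .
\]
\end{lemma}
\begin{proof}
It suffices to bound $\sum_\mu\|(Z_\mu)_c\|_*$. In the subtraction-free case these slices are nonnegative, and their entries add up to $t_c$. This bounds the sum of their nuclear norms.

In the stable case, consider $\mu$ with $(Z_\mu)_c\ne0$. Both its factors are nonconstant, and $D_{\mu,c}=\alpha'\alpha''\gamma_{\mu,c}$ is a nonzero polynomial bounded by a constant times $\|A\|_{\max}\|B\|_{\max}$. Scaling $A$ and $B$ separately shows that it is bilinear. So one factor is a linear form in $A$, the other is a linear form in $B$, and $\gamma_{\mu,c}$ is constant. Thus $D_{\mu,c}=\langle x,A\rangle\langle y,B\rangle$ and $(Z_\mu)_c=xy^{\mathsf T}$ for some vectors $x,y$. For random sign inputs, Khintchine's inequality gives $\Ex|D_{\mu,c}|\ge\|xy^{\mathsf T}\|_*/3$. Now sum over $\mu$ and use stability.
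\end{proof}

The next lemma uses the low-degree orientation familiar from triangle listing~\cite{CN}.

\begin{lemma}\label{lem:orient}
Let $S\subseteq E_3$ and $z\colon E_1\cup E_2\to[0,1]$ satisfy $|S|\le s$ and $\sum_ez(e)\le s$. We can choose an endpoint $v(c)$ of each $c\in S$ so that
\[
\sum_{c\in S}\ \sum_{j\in J(c)}z(v(c)j)\le10Ls+8(ps)^{3/2}.
\]
\end{lemma}
\begin{proof}
By thinness applied to an indicator function, any $q$ vertices span at most $\min\{s,Lq+pq^2\}\le(L+\sqrt{ps})q$ edges of $S$. Repeatedly remove a vertex of minimum degree and assign its remaining edges to it. Each vertex gets at most $2(L+\sqrt{ps})$ edges.

Fix $v\in I\cup K$. Let $U$ be the set of other endpoints of its assigned edges, and let $z_v=\sum_jz(vj)$. The contribution of $v$ is the sum of $z(vj)$ over all edges $uj$ with $u\in U$ and $j\in J$ adjacent to $v$. If it is nonzero, apply thinness with $f(u)=1/|U|$ on $U$, with $f(j)=z(vj)/z_v$ on these neighbours, and with $f=0$ elsewhere. The remaining edges contribute at most $4p|U|z_v$, and the deleted edges at most $L|U|+Lz_v$. Summing over $v$ gives at most $8p(L+\sqrt{ps})s+2Ls$.
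\end{proof}

For $c=ik$, let $Z_c^\circ$ be the $t_c\times t_c$ submatrix of $Z_c$ with rows $ij$ and columns $jk$, where $j\in J(c)$. Note that $\Delta_c^\circ$ is an identity matrix.

\begin{lemma}[Rank supplied by a block]\label{lem:supply}
Let $Z$ be an $r$-tensor, $\eta>0$, and $s=2r/\eta^2$. There are decompositions $Z_c^\circ=R_c+N_c$ for all $c\in E_3$ such that
\[
\|N_c\|_*\le\eta\|Z_c\|_*\qquad\text{and}\qquad\sum_c\rank R_c\le10Ls+8(ps)^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $S=\{c:\|Z_c^\circ\|_*>\eta\|Z_c\|_*\}$. Outside $S$ we take $R_c=0$.

We first bound $|S|$ by the standard trace argument (see \cite{Alon}). For $c\in S$, choose a matrix $Q_c$ of operator norm at most $1$, supported on the rows and columns of $Z_c^\circ$, with $\langle Q_c,Z_c\rangle=\|Z_c^\circ\|_*$. For all vectors $x,y$,
\[
\sum_{c\in S}(x^{\mathsf T}Q_cy)^2\le\sum_{i,k}\Bigl(\sum_jx_{ij}^2\Bigr)\Bigl(\sum_jy_{jk}^2\Bigr)=\|x\|^2\|y\|^2 .
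\]
Define an $S\times S$ matrix by $\Gamma(c,c')=\langle Q_{c'},Z_c\rangle/\|Z_c\|_*$. Applying the last inequality to each term of the singular value decomposition of $Z_c$ shows that every row of $\Gamma$ has norm at most $1$. The diagonal entries exceed $\eta$. The rank is at most $r$, because the slices span a space of dimension at most $r$. Hence $\eta|S|\le\tr\Gamma\le\|\Gamma\|_*\le\sqrt{r|S|}$, and $|S|\le s$.

For $h=1,2$, let $P_h$ be the orthogonal projection onto the column space of $Z^{(h)}$, and put $z(e)=\min\{1,\|P_h\one_e\|^2/\eta^2\}$ for $e\in E_h$. Then $\sum_ez(e)\le s$. Choose endpoints by Lemma~\ref{lem:orient}.

Suppose that $c=ik\in S$ has $v(c)=i$; the other case is symmetric. Since $Z_c=P_1Z_c$, we have $Z_c^\circ=P'Z'$, where $P'$ consists of the rows $ij$ of $P_1$ with $j\in J(c)$, and $Z'$ is a column submatrix of $Z_c$. Split off from $P'$ the rows with $z(ij)=1$. From what is left, split off the singular values above $\eta$. Their number is at most the squared norm of what is left divided by $\eta^2$, which is the sum of $z(ij)$ over those rows. Thus $P'$ is a matrix of rank at most $\sum_{j\in J(c)}z(ij)$ plus a matrix of operator norm at most $\eta$. Multiplying by $Z'$ gives $R_c$ and $N_c$.
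\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Lemma~\ref{lem:supply} to every block with $r=4W$ and $\eta=1/(24\rho)$. Then $s=O(\rho^2W)=O(m)$. For each $c$, the matrices $(Z_\nu)_c^\circ$ sum to the identity of order $t_c$. By Observation~\ref{obs:lin}(iii) and Lemma~\ref{lem:mass}, $t_c$ is at most $3\eta\rho t$ plus the sum of the ranks of the matrices $R_c$ of all blocks. Summing over $c$ and using $t|E_3|\le4F$, we get
\[
F\le\frac F2+\frac{4nT}W\bigl(10Ls+8(ps)^{3/2}\bigr)=\frac F2+O(\rho^2\,nT\Lambda).
\]
The claim follows from \eqref{eq:goal}.
\end{proof}

\subsubsection{Step 4.~Handle noisy messages.}

We begin with a form of the Loomis--Whitney inequality for thin graphs.

\begin{lemma}\label{lem:LW}
Let $x$ be a nonnegative function on the edges. We can discard some triangles, charging each to one of its edges and at most $4L$ to any edge, so that the remaining triangles satisfy $\sum_{abc}x_ax_bx_c\le4p^{3/2}\|x\|^3$.
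\end{lemma}
\begin{proof}
We ignore edges with $x_e=0$ and the triangles that contain them. Put
\[
\pi_v=\sum_ux_{uv}^2,\qquad\Pi=\sum_v\pi_v=2\|x\|^2,\qquad y_{uv}=x_{uv}/\sqrt{\pi_u\pi_v}.
\]
Apply thinness to $\pi$. Let $U_v$ be the set of neighbours of $v$ along remaining edges, and let $q_v=\sum_{u\in U_v}\pi_u$. Then $\sum_v\pi_vq_v\le2p\Pi^2$. If a triangle contains a deleted edge charged to $u$, discard it and charge it to its other edge at $u$. Each edge gets at most $2L$ such charges.

Next, for each $v$, apply thinness to the function $f_v(u)=\pi_uy_{uv}^{3/2}$ on $U_v$, extended by zero. If this deletes $uu'$ and charges it to $u$, discard the triangle $vuu'$, if present, and charge it to $uv$. Each edge gets at most $2L$ further charges. Since $\sum_u\pi_uy_{uv}^2\le1$, H\"older's inequality gives
\[
\sum_uf_v(u)=\sum_{u\in U_v}(\pi_uy_{uv}^2)^{3/4}\pi_u^{1/4}\le q_v^{1/4}.
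\]

Name the vertices of a remaining triangle $v,u,u'$ so that $uu'$ is its edge with the smallest $y$. Then $y_{uu'}\le\sqrt{y_{uv}y_{u'v}}$, and its weight is
\[
\pi_v\pi_u\pi_{u'}\,y_{uv}y_{u'v}y_{uu'}\le\pi_vf_v(u)f_v(u').
\]
The total is therefore at most $p\sum_v\pi_vq_v^{1/2}\le p\,\Pi^{1/2}(2p\Pi^2)^{1/2}=4p^{3/2}\|x\|^3$.
\end{proof}

\begin{lemma}[Correlation]\label{lem:corr}
If $Z$ is an $r$-tensor whose flattenings have nuclear norm at most $\xi$, then $|\langle\Delta,Z\rangle|\le(6\sqrt L+5p^{3/4}r^{1/4})\,\xi$.
\end{lemma}
\begin{proof}
Let $G_h=(Z^{(h)}Z^{(h)\mathsf T})^{1/6}$, and put $x_e=\|G_h\one_e\|$ for $e\in E_h$. The nonzero eigenvalues of $G_h$ are the cube roots of the nonzero singular values of $Z^{(h)}$. By H\"older's inequality, $\|x\|^2=\sum_h\tr G_h^2\le3r^{1/3}\xi^{2/3}$.

Use Lemma~\ref{lem:LW} to write $\Delta=\Theta_0+\Theta_1+\Theta_2+\Theta_3$, where $\Theta_0$ holds the remaining triangles and $\Theta_h$ those charged to $E_h$. Two edges of a triangle determine the third. So for $h\ge1$ the rows of $\Theta_h^{(h)}$ have disjoint supports, each of size at most $4L$. This matrix has operator norm at most $2\sqrt L$, whence $|\langle\Theta_h,Z\rangle|\le2\sqrt L\,\xi$.

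The tensor $Z$ lies in the range of $G=G_1\otimes G_2\otimes G_3$. Taking the inverse on that range, Cauchy--Schwarz gives
\[
\langle\Theta_0,Z\rangle^2\le\langle\Theta_0,G\Theta_0\rangle\,\langle Z,G^{-1}Z\rangle .
\]
By Loomis--Whitney, $|(G\Theta_0)(a,b,c)|\le x_ax_bx_c$. Hence the first factor is at most $4p^{3/2}\|x\|^3\le21p^{3/2}r^{1/2}\xi$.

For the second factor, expand $Z$ in the left singular vectors of its three flattenings. Let $z_{\ell\ell'\ell''}$ be the coefficients and $\sigma_\ell,\sigma'_{\ell'},\sigma''_{\ell''}$ the nonzero singular values. We have $\sum_{\ell',\ell''}z_{\ell\ell'\ell''}^2=\sigma_\ell^2$, and likewise for the other two indices. By the AM--GM inequality,
\[
\langle Z,G^{-1}Z\rangle=\sum\frac{z_{\ell\ell'\ell''}^2}{(\sigma_\ell\sigma'_{\ell'}\sigma''_{\ell''})^{1/3}}
\le\frac13\sum z_{\ell\ell'\ell''}^2\Bigl(\frac1{\sigma_\ell}+\frac1{\sigma'_{\ell'}}+\frac1{\sigma''_{\ell''}}\Bigr)\le\xi .\qedhere
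\]
\end{proof}

Call the message, input, and output wires \emph{external}, and put $\xi_w=(\sum_h\|Y^h_w\|^2)^{1/2}$.

\begin{lemma}\label{lem:noise}
If the noise gain is $\kappa<\infty$, then $\sum_{w\text{ external}}\xi_w\le2\sqrt{(\kappa^2+3)\,nTF}$.
\end{lemma}
\begin{proof}
Let $\sigma\to0$ in the definition of $\kappa$. For each message $w$, the polynomial $\alpha_w\gamma_{w,c}$ can have no terms of degree below two. The quadratic parts $q_{w,c}$ of these polynomials satisfy $\sum_{w,c}\Ex q_{w,c}^2\le\kappa^2F$ on standard Gaussian inputs. We claim that
\[
\sum_h\|(Y^h_w)_c\|^2\le\Ex q_{w,c}^2 .
\]
Write $\alpha_0,\alpha_1,\alpha_2$ and $\gamma_0,\gamma_1$ for the homogeneous parts of $\alpha_w$ and $\gamma_{w,c}$ of the indicated degrees.
\begin{itemize}
\item If $\gamma_0\ne0$, then $\alpha_0=\alpha_1=0$. Only $h=3$ contributes, and $q_{w,c}=\gamma_0\alpha_2$. The claim is Bessel's inequality for the orthonormal family $A_aB_b$.
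\item If $\gamma_0=0$ and $\gamma_1\ne0$, then $\alpha_0=0$ and $q_{w,c}=\alpha_1\gamma_1$. Only $h=1,2$ contribute, and together they give at most $\Ex\alpha_1^2\,\Ex\gamma_1^2$. For Gaussians, $\Ex(\alpha_1\gamma_1)^2=\Ex\alpha_1^2\,\Ex\gamma_1^2+2(\Ex\alpha_1\gamma_1)^2$.
\item If $\gamma_0=\gamma_1=0$, the left side is zero.
\end{itemize}
So the messages contribute at most $\kappa^2F$ to $\sum_w\xi_w^2$.

For an input or output wire, $\xi_w^2$ is the number of triangles on the corresponding edge, directly from the definitions. These wires contribute $3F$. There are at most $nT+3nd\le4nT$ external wires, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $T\le d^2$, since $\Phi(m)\le d^2$. Fix a machine and place its blocks, in order, at the leaves of a full binary tree of height $O(\log d)$. A node $\nu$ stands for an interval of steps. Let $\xi_\nu$ be the sum of $\xi_w$ over the external wires of these steps. Both $Z_\nu$ and $\xi_\nu$ are additive over children.

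By Lemma~\ref{lem:flow}, $Z_\nu^{(h)}$ is the sum of a matrix of rank at most $2W$, from the registers, and a matrix of nuclear norm at most $\xi_\nu$, from the external wires. Let $P_h$ project orthogonally onto the span of the columns of the first matrix and the top $W$ left singular vectors of the second. Put $\widehat Z_\nu=(P_1\otimes P_2\otimes P_3)Z_\nu$ at inner nodes, and $\widehat Z_\nu=Z_\nu$ at leaves. All these are $4W$-tensors. At an inner node, Observation~\ref{obs:lin}(ii) gives
\[
\|Z_\nu-\widehat Z_\nu\|\le\sum_h\|(1-P_h)Z_\nu^{(h)}\|\le3\xi_\nu/\sqrt W .
\]

For an inner node $\nu$ with children $\nu',\nu''$, let $R_\nu=\widehat Z_\nu-\widehat Z_{\nu'}-\widehat Z_{\nu''}$. This is a $12W$-tensor of norm at most $6\xi_\nu/\sqrt W$. By Observation~\ref{obs:lin}(i), its flattenings have nuclear norm at most $21\xi_\nu$. No register crosses the boundary of the root. Hence the flattenings of $Z_{\rm root}$, and so those of $\widehat Z_{\rm root}$, have nuclear norm at most $\xi_{\rm root}$. Telescoping gives
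\[
Z_{\rm root}=\widehat Z_{\rm root}-\sum_{\nu\text{ inner}}R_\nu .
\]

Apply Lemma~\ref{lem:corr} to each term, with $r=12W\le12m$. On each level of the tree the values $\xi_\nu$ sum to at most $\xi_{\rm root}$, so $|\langle\Delta,Z_{\rm root}\rangle|=O(\xi_{\rm root}\sqrt\Lambda\log d)$. Now sum over the machines. Each external wire belongs to at most two of them, so Lemma~\ref{lem:noise} gives
\[
F=\langle\Delta,\Delta\rangle=O\bigl(\sqrt{(1+\kappa^2)\,nTF\Lambda}\,\log d\bigr).
\]
The claim follows from \eqref{eq:goal}.
\end{proof}

\section{Multiplication with Bounded Memory}

We now match Corollary~\ref{cor:memory}. The clustering, the relays, and the output assignment come from \cite{GSV}. The changes are that the clusters are smaller and that their inputs are streamed.

\begin{theorem}\label{thm:upper}
For every integer $M$ with $d\le M\le T^*$, every instance can be solved over any semiring in $O(\Phi(M))$ rounds with $O(M)$ registers per machine. Over the reals, the algorithm is $1$-stable and has noise gain $O(1)$.
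\end{theorem}

A \emph{tile of side $s$} is a set of at most $M$ requested positions that meets at most $s$ rows and at most $s$ columns.

\begin{lemma}\label{lem:tiles}
The entries in $O(nd/M)$ disjoint tiles of side $s$ can be computed and delivered in $O(M+d^2s/M)$ rounds with $O(M)$ registers.
\end{lemma}
\begin{proof}
Give each tile $g=\lceil M/d\rceil$ workers. There are $O(n)$ workers, so each machine simulates $O(1)$ of them. For a given tile, the \emph{packet} of an index $j$ consists of the marked entries $A_{ij}$ in the tile's rows and $B_{jk}$ in its columns. A packet has at most $2d$ entries, and all packets together have at most $2sd$. Giving each packet to the least loaded worker leaves every worker with at most $2sd/g+2d$ entries. Each worker groups its packets into batches of between $M$ and $3M$ entries, the last possibly smaller. This makes $O(1+d^2s/M^2)$ batches.

In each phase, every worker receives its next batch. The total demand is $O(nM)$ copies. A row or column meets at most $d$ tiles, so an entry is needed by at most $d$ workers. We assign the needed entries greedily to relay machines, so that each relay has $O(M+d)=O(M)$ copies to send. Each holder sends each needed entry once, to its relay, and the relays send out the copies. By Lemma~\ref{lem:route}, a phase takes $O(M)$ rounds, and it uses $O(M)$ registers. A worker adds the products from the batch to its at most $M$ partial sums, and then workers and relays forget the batch.

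At the end, each worker sends its partial sums to the output holders, who add them up. A holder receives $O(dg)=O(M)$ words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We achieve each of the two terms of $\Phi(M)$. Note that $M\le\Phi(M)$.

For the first term, let $s=\lceil M^{2/3}\rceil\le d$. Remove tiles of side $s$ with exactly $M$ positions for as long as possible. There are at most $nd/M$ of them, and Lemma~\ref{lem:tiles} handles them in $O(d^2/M^{1/3})$ rounds. Afterwards, any $d$ rows and $d$ columns contain at most $q=\lceil d/s\rceil^2M=O(d^2/M^{1/3})$ remaining positions.

Machine $j$ now gathers the at most $2d$ inputs with middle index $j$. They form at most $q$ products for remaining positions. Give each remaining position $c$ the weight $t_c\le d$, and each tiled position the weight $0$. The total weight is at most $nq$. We choose the output assignment by dealing the positions to the machines cyclically, in order of decreasing weight. The loads then differ by at most $d$, so each machine gets at most $d$ positions and weight at most $q+d$. Lemma~\ref{lem:route} delivers the products in $q+d$ rounds. A product is formed just before it is sent and is added to an accumulator on arrival, so $O(d)$ registers suffice. A different output assignment costs $O(d)$ more rounds.

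For the second term, let $s=\lceil\sqrt{nM/d}\rceil\le n$. Cut $X$ into $\lceil n/s\rceil^2=O(nd/M)$ rectangles with at most $s$ rows and $s$ columns. Split the requested positions of each into tiles of size $M$ and at most one smaller tile. Lemma~\ref{lem:tiles} gives $O(d^{3/2}\sqrt{n/M})$ rounds.

In both cases the only multiplications are the required products $A_{ij}B_{jk}$, each performed once, so $\rho=1$. Each product reaches its output through $O(1)$ messages, counting those that carry its factors. The polynomial $D_{w,c}$ is the sum of the products in $X_c$ that use message $w$, and distinct products are orthogonal. Hence $\kappa=O(1)$.
\end{proof}

\section*{AI Methodology}
This manuscript, including its proofs, was produced by an AI model (Claude). The proofs have not been checked in a proof assistant.

\begin{thebibliography}{99}
\small
\bibitem{Abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J.~ACM} 27, 1980.
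\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{BBD} G.~Ballard, A.~Bulu\c{c}, J.~Demmel, L.~Grigori, B.~Lipshitz, O.~Schwartz, and S.~Toledo. Communication optimal parallel multiplication of sparse random matrices. \emph{SPAA}, 2013.
\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{BL} D.~Bini and G.~Lotti. Stability of fast algorithms for matrix multiplication. \emph{Numer. Math.} 36, 1980.
\bibitem{CDKL} K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and D.~Leitersdorf. Fast approximate shortest paths in the congested clique. \emph{Distrib. Comput.} 34, 2021.
\bibitem{CKKLPS} K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz, and J.~Suomela. Algebraic methods in the congested clique. \emph{Distrib. Comput.} 32, 2019.
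\bibitem{CN} N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{DL} Z.~Dai and L.-H. Lim. Numerical stability and tensor nuclear norm. arXiv:2207.08769.
\bibitem{DGKDZ} G.~Dinh, V.~Goyal, R.~Kimmerer, J.~Demmel, and Z.~Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250.
\bibitem{GHKSS} C.~Gupta, J.~Hirvonen, J.~H. Korhonen, J.~Studen\'y, and J.~Suomela. Sparse matrix multiplication in the low-bandwidth model. \emph{SPAA}, 2022.
\bibitem{GKSSV} C.~Gupta, J.~H. Korhonen, J.~Studen\'y, J.~Suomela, and H.~Vahidi. Low-bandwidth matrix multiplication: faster algorithms and more general forms of sparsity. arXiv:2404.15559.
\bibitem{GSV} C.~Gupta, J.~Suomela, and H.~Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201.
\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. 2nd ed., SIAM, 2002.
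\bibitem{HK} J.-W. Hong and H.~T. Kung. I/O complexity: the red-blue pebble game. \emph{STOC}, 1981.
\bibitem{ITT} D.~Irony, S.~Toledo, and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.} 64, 2004.
\bibitem{Miller} W.~Miller. Computational complexity and numerical stability. \emph{SIAM J. Comput.} 4, 1975.
\bibitem{Prec} Precision complexity of algebraic computation: from border rank to quantization and dropout. Preprint, arXiv:2612.21447.
\bibitem{SDH} E.~Solomonik, J.~Demmel, and T.~Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. arXiv:1707.04618.
\bibitem{Strassen} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.
\end{thebibliography}

\end{document}
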